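# Learning to Price Vehicle Service with Day-Variant Travel Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle service provider who does not know demand pays for its price experiments. Yu, Wei, and Berry bounded the resulting time-average regret over $D$ days by $O((\ln D)^{1/2}D^{-1/4})$, assuming the same travel times every day. We show that this assumption affects the best achievable rate. Through vehicle flow balance, changing travel times move the optimal prices and give exploration for free.

We consider $N$ locations, linear demand, independent bounded log-concave shocks, and travel times observed each morning. We require the optimal decisions to be uniformly interior. We design a policy without tuning parameters and, for smooth shock densities, prove local minimax lower bounds. The bounds match within a factor $O(N^2)$ for every sequence of travel times. For i.i.d. travel times, they match within a constant independent of $N$ and $D$. If the travel-time law has a density, the optimal regret of a fixed network is $\Theta(\ln D/D)$ when demand is spatially imbalanced, and $\Theta(D^{-1/2})$ otherwise.

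Large networks meet a different barrier. Under small, independent, uniform travel-time fluctuations, the regret per link is $\Omega(D^{-3/4})$ for all $D\le N^2$. We construct networks that attain this rate.

## 1 Introduction

Vehicles must enter each location at the rate at which they leave it. This couples a provider's prices across origin-destination pairs, called links. Yu, Wei, and Berry [1] studied how to learn demand under this constraint, and asked for the smallest achievable regret. They kept travel times fixed over days, describing this as a simplification of the presentation.

Prices and costs in their model are measured per time slot. Without flow balance, a link's travel time only scales its payoff and has no effect on its optimal price. With flow balance, each location has a shadow value, or *potential*, and each price depends on a potential difference divided by a travel time. A provider who follows the traffic therefore varies its prices without losing payoff. We determine how much this variation is worth.

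### 1.1 Our Work

All results use the model and the interiority condition of Section 2. The lower bounds also need a smooth shock density. They concern the worst regret in a shrinking neighborhood of a given instance.

**I. Policy Design.** Our policy scales each link's price offset by the price dispersion already collected on that link. It needs neither the horizon nor a model of the travel times.

**II. Regret Analysis.** For every travel-time sequence, a scalar fixed-point equation for each link gives the optimal regret, within a factor depending on $N$ but not on $D$ or the sequence. For i.i.d. travel times, we obtain a closed form that is also tight in $N$. No logarithmic factor is lost.

**III. Limits of Free Exploration.** Potentials are real numbers, so a large network has many pairs of locations with nearly equal potentials. Under small independent uniform fluctuations, the prices between such locations barely move. We find the exact range of the optimal regret in this case and construct both extremes (Table 1).

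**Table 1: Order of the optimal time-average regret per link.** The last two rows take the fluctuation size and the imbalance to be of constant order.

| Instance | $D\le N^2$ | $D\ge N^2$ |
|---|---|---|
| Fixed travel times, or balanced demand | $D^{-1/2}$ | $D^{-1/2}$ |
| Hardest imbalanced network | $D^{-1/2}$ | $N\ln(1+\sqrt D/N)/D$ |
| Easiest imbalanced network | $D^{-3/4}$ | $\sqrt N\ln(1+\sqrt D/N)/D$ |

### 1.2 Related Work

#### 1.2.1 Spatial Pricing of Vehicle Service

Bimpikis *et al.* [2] studied spatial prices with known demand. The link between vehicle prices and resistor networks is due to Yu *et al.* [1, 3]. We use a nonlinear version of their network to bound price variation from both sides.

#### 1.2.2 Pricing with Unknown Demand

The rate $D^{-1/2}$ in a static environment is classical [4, 5]. Our lower bound follows Keskin and Zeevi [5] in using the van Trees argument [6]. Perturbing a price only when it is too close to earlier prices comes from [5, 7], and we keep the odd-even schedule of [1]. Our single-link lemma is a variant of known facts about the price-setting newsvendor [8, 9].

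#### 1.2.3 Learning with Free Information

Khezeli and Bitar [10] allowed arbitrary daily wholesale prices and proved time-average regret $O(D^{-1/2}\ln D)$. To our knowledge, the idea that varying costs can replace experiments also goes back to their work. Qiang and Bayati [11] obtained logarithmic cumulative regret with demand covariates. Bu *et al.* [12] determined, up to logarithms, the value of a dispersed offline data set. Colin *et al.* [13] optimized exploration in an approximate regret model related to our fixed-point equation.

In our problem, the free variation arrives along an arbitrary sequence and depends on the unknown demand of every link. These studies do not give matching bounds for that setting or the network rates in Table 1.

## 2 Model

### 2.1 Users' Demand

There are $N\ge2$ locations, and every ordered pair $e=(i,j)$ with $i\ne j$ is a link. On day $d$, the provider observes the demand
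$$\Psi_e^d=\alpha_e-\beta_ep_e^d+\epsilon_e^d .$$
The unknown parameter $\theta_e=(\alpha_e,\beta_e)$ lies in a known rectangle $\Theta=[\alpha_{\min},\alpha_{\max}]\times[\beta_{\min},\beta_{\max}]\subset(0,\infty)^2$.

The shocks are independent across links and days. They have mean zero and a known log-concave density $f$ with support $[\underline\epsilon,\overline\epsilon]$. Let $F$ be their distribution function and $\bar F=1-F$. As in [1], we assume $\alpha_{\min}-\beta_{\max}p_{\max}+\underline\epsilon\ge0$.

### 2.2 Provider's Decisions, Payoff, and Policies

Each morning, the provider sees the travel times $\xi_e^d\in[\xi_{\min},\xi_{\max}]\subset(0,\infty)$. Their sequence is deterministic, or random and independent of the shocks and the policy.

The provider then chooses $x_e=(p_e,w_e)$, with price $p_e\in[0,p_{\max}]$ and supply $w_e\ge0$. Let $\chi_e\in\mathbb R^N$ equal $1$ at the origin of $e$, $-1$ at its destination, and $0$ elsewhere. Flow balance requires $\sum_ew_e\chi_e=0$.

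With supply cost $c>0$, the expected payoff is
$$\Pi(x;\theta,\xi)=\sum_e\xi_e\,h(x_e;\theta_e,c),\qquad h(p,w;\theta_e,\kappa)=p\,\mathbb E\min\{\alpha_e-\beta_ep+\epsilon,\,w\}-\kappa w .$$
A policy maps the available information to a feasible decision, possibly at random.

The price floor is absent from [1]. Without it, a provider could post an arbitrarily negative price with zero supply and read off the slope at bounded cost.

### 2.3 Performance Metric

#### 2.3.1 Time-Average Regret

We evaluate a policy $\pi$ by
$$\Delta_D^\pi(\theta)=\frac1D\,\mathbb E\sum_{d=1}^D\Big(\max_{x\text{ feasible}}\Pi(x;\theta,\xi^d)-\Pi(x^d;\theta,\xi^d)\Big).$$
The clairvoyant in [1] must set supply equal to expected demand, although the learner need not. We remove this restriction so that regret is nonnegative. Our upper bounds also hold against the clairvoyant in [1]. Our lower bounds concern the unrestricted one.

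#### 2.3.2 Clairvoyant Policy

Let $\bar w=\alpha_{\max}+\overline\epsilon$.

**Lemma 2.1.** *Let $\theta_e\in\Theta$ and $0<\kappa<2p_{\max}-\alpha_e/\beta_e$. Then $h(\cdot;\theta_e,\kappa)$ has a unique maximizer $(P,W)(\kappa;\theta_e)$ over $p\le p_{\max}$, $w\ge0$. It satisfies $\kappa<P<p_{\max}$ and $0<W<\bar w$. It is continuously differentiable, with $\partial_\kappa P>0$, $\partial_\kappa W<0$, and $\partial_\alpha W>0$.*

Fix a margin $\gamma>0$, and let $K_\gamma(\theta_e)=[\gamma,\ 2p_{\max}-\alpha_e/\beta_e-\gamma]$.

**Definition 2.2.** The pair $(\theta,\xi)$ is *regular* if there are potentials $\sigma\in\mathbb R^N$, summing to zero, whose *effective costs*
$$\kappa_{ij}=c+\frac{\sigma_i-\sigma_j}{\xi_{ij}}$$
satisfy $c,\kappa_e\in K_\gamma(\theta_e)$ for all $e$, and $\sum_eW(\kappa_e;\theta_e)\chi_e=0$.

This is our interiority condition. It keeps the price cap slack, as [1] also assumes, and excludes sending vehicles that are certain to be empty.

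Constants, including those in $\lesssim$, $\gtrsim$, and $\asymp$, depend only on $\Theta,f,p_{\max},c,\xi_{\min},\xi_{\max},\gamma$ unless stated otherwise. In particular, they do not depend on $N$ or $D$.

**Proposition 2.3.** *Let $(\theta,\xi)$ be regular.*

*(i) The potentials are unique, and $x_e^*=(P,W)(\kappa_e;\theta_e)$ is optimal, even if negative prices are allowed.*

*(ii) Every feasible $x$ with supplies at most $\bar w$ satisfies $\Pi(x^*)-\Pi(x)\asymp\|x-x^*\|_2^2$. The lower bound holds for all feasible $x$ if supplies on the right side are truncated at $\bar w$.*

*(iii) If all $\theta'_e\in\Theta$ and $\|\theta'-\theta\|_\infty$ is below a small constant, then $(\theta',\xi)$ is regular with margin $\gamma/4$, and $\|\kappa'-\kappa\|_\infty\lesssim\|\theta'-\theta\|_\infty$.*

For example, identical links with $c\in K_\gamma(\theta_e)$ are regular for every $\xi$, with $\sigma=0$. Part (iii) then covers all instances within a fixed distance, for every $N$.

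## 3 Our Pricing and Supply Policy

### 3.1 Estimation of Demand Model Parameters

For a sequence $y$ and a set of days $B$, define the dispersion
$$\operatorname{disp}(y;B)=\min_{m}\sum_{d\in B}(y^d-m)^2=\frac1{|B|}\sum_{s<d;\ s,d\in B}(y^s-y^d)^2 .$$
The epochs are $E_1=\{1,2\}$ and $E_k=\{2^{k-1}+1,\dots,2^k\}$ for $k\ge2$. The windows are $B_1=E_1$ and $B_k=E_{k-1}\cup E_k$.

Fix a link, and let $\bar p_l$ and $\bar\Psi_l$ be its mean price and demand on $B_l$. After epoch $k$, compute
$$I_k=\sum_{l\le k}\operatorname{disp}(p;B_l),\qquad H_k=1+I_k,$$
$$\hat\beta^k=\operatorname{proj}\Big(-\frac1{I_k}\sum_{l\le k}\sum_{d\in B_l}(p^d-\bar p_l)\Psi^d\Big),\qquad \hat\alpha^k=\operatorname{proj}\big(\bar\Psi_k+\hat\beta^k\bar p_k\big).$$
The projections are onto the known parameter intervals. The policy below ensures $I_k>0$.

### 3.2 Our DAPS Policy

> **Policy 1: Dispersion-Adaptive Pricing and Supply (DAPS).**
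>
> For $k\in\{-1,0\}$, choose any $\hat\theta_e^k\in\Theta$ and set $H_{e,k}=1$. On each day $d$ of epoch $k$:
>
> 1. Let $\hat x^d$ maximize $\Pi(\cdot;\hat\theta^{k-2},\xi^d)$ over feasible decisions with supplies at most $\bar w$, breaking ties by a fixed measurable rule.
> 2. For each link, set $\delta_e=p_{\max}/(4\sqrt{H_{e,k-2}})$.
> 3. If $d$ is even and $|\hat p_e^d-p_e^{d-1}|<\delta_e$, move that price by $2\delta_e$. Move it up if $\hat p_e^d\le p_{\max}/2$, and down otherwise.
> 4. Implement the resulting prices and the supplies $\hat w^d$.

Prices remain in $[0,p_{\max}]$ and supplies are unchanged, so the decisions are feasible.

The delay of two epochs fixes all prices in a window independently of that window's shocks. This removes the logarithm usually lost in adaptive least squares. The windows overlap so that price changes between epochs also contribute information.

## 4 Performance of Our Policy

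### 4.1 Upper Bound on Time-Average Regret

Consider a deterministic sequence for which every $(\theta,\xi^d)$ is regular, with effective costs $\kappa_e^d$. Define $V_e^0=0$ and
$$V_e^d=\operatorname{disp}(\kappa_e;\{1,\dots,d\}),\qquad A_e(\lambda)=\sum_{d=0}^{D-1}\frac1{\lambda+V_e^d}.$$
Let $J_e$ be the unique positive solution of $J_e=A_e(J_e)$, and let $J=\max_eJ_e$. Then $1\le J_e\le\sqrt D$. Informally, $V_e^d$ is the free information, $\lambda$ is the information bought by experiments, and $A_e(\lambda)$ is the remaining estimation loss.

Since $A_e$ decreases and $V_e^d$ is nondecreasing in $d$,
$$J_e\le\max\{\lambda,A_e(\lambda)\}\quad(\lambda>0),\qquad d\le\lambda(\lambda+V_e^{d-1})\quad(\lambda\ge J_e,\ 1\le d\le D).\tag{1}$$

**Theorem 4.1.** *If $(\theta,\xi^d)$ is regular for all $d\le D$, then $\Delta_D^{\rm DAPS}(\theta)\lesssim D^{-1}\sum_eJ_e$.*

In particular, the regret is $O(N^2D^{-1/2})$ for every such sequence.

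### 4.2 Lower Bound on Time-Average Regret

**Assumption S.** The density $f$ is continuously differentiable on $\mathbb R$, and $\int f'^2/f<\infty$. Each $\theta_e$ is at distance at least $\gamma$ from the boundary of $\Theta$.

One example is $f(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. The truncated normal in the experiments of [1] is covered by Theorem 4.1, but not by our lower bounds.

For a sufficiently small constant $r_0$, let $\mathcal B(\lambda)=\{\theta':\|\theta'-\theta\|_\infty\le r_0/\sqrt\lambda\}$.

**Theorem 4.2.** *Suppose that Assumption S holds and every $(\theta,\xi^d)$ is regular. For every $\lambda\ge J$ and every policy $\pi$,*
$$\sup_{\theta'\in\mathcal B(\lambda)}\Delta_D^\pi(\theta')\gtrsim\frac1D\sum_eA_e(\lambda).$$
*This holds even if $\pi$ knows the center $\theta$, the horizon, and all future travel times. Moreover,*
$$\frac JD\lesssim\inf_\pi\sup_{\mathcal B(J)}\Delta_D^\pi\le\sup_{\mathcal B(J)}\Delta_D^{\rm DAPS}\lesssim\frac{N^2J}D .$$

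### 4.3 Random Travel Times

Now let $\xi^1,\xi^2,\dots$ be i.i.d. copies of a vector $\xi$, whose coordinates may be dependent. Define
$$s_e^2=\operatorname{Var}\kappa_e,\qquad \Delta_D^*=\inf_\pi\sup_{\theta'\in\mathcal B(\sqrt D)}\Delta_D^\pi(\theta'),\qquad \varphi(x)=\int_0^1\frac{dt}{1+tx}.$$
Thus $\varphi(0)=1$, and $\varphi(x)=\ln(1+x)/x$ for $x>0$.

**Theorem 4.3.** *Suppose that Assumption S holds and $(\theta,\xi)$ is regular almost surely. For all $N$ and $D$,*
$$\Delta_D^*\asymp\sup_{\mathcal B(\sqrt D)}\Delta_D^{\rm DAPS}\asymp\frac1{\sqrt D}\sum_e\varphi\big(s_e^2\sqrt D\big).$$

### 4.4 Effective Resistance-Based Analysis

It remains to find $s_e^2$. If each link were optimized separately, the net vehicle outflow would be $v=\sum_eW(c;\theta_e)\chi_e$. We define the *imbalance* as $\iota=N^{-3/2}\|v\|_2$, so that $\iota\lesssim1$.

Let $b_e=-\partial_\kappa W(\kappa_e;\theta_e)$. Join $i$ and $j$ by a conductance $b_{ij}/\xi_{ij}+b_{ji}/\xi_{ji}$, and let $R_{ij}$ be the effective resistance. For links $e=(i,j)$ and $g=(k,l)$, Appendix E shows that
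$$\frac{\partial\kappa_e}{\partial\xi_g}=\frac{\sigma_k-\sigma_l}{\xi_g^2}\Big(\frac{b_g}{2\xi_e}(R_{il}+R_{jk}-R_{ik}-R_{jl})-\mathbf 1\{g=e\}\Big).\tag{2}$$

**Corollary 4.4.** *Under the conditions of Theorem 4.3, if $\iota=0$, then $\Delta_D^*\asymp N^2D^{-1/2}$. If $\iota>0$ and $\xi$ has a density, then $\Delta_D^*=\Theta(\ln D/D)$ as $D\to\infty$, with constants that depend on the instance.*

To find the dependence on the network, we consider independent fluctuations.

**Assumption U.** We have $\xi_e=\bar\xi_e+\nu\omega_e$, where the $\omega_e$ are independent and uniform on $[-1,1]$. The size $\nu>0$ is at most a small constant $\nu_0$. The pair $(\theta,\xi)$ is regular throughout the support.

**Proposition 4.5.** *Under Assumption U, the mean potentials $\bar\sigma=\mathbb E\sigma$ satisfy $\|\bar\sigma\|_2^2\asymp N\iota^2$, and*
$$s_{ij}^2\asymp\nu^2\Big((\bar\sigma_i-\bar\sigma_j)^2+\frac{\bar\sigma_i^2+\bar\sigma_j^2+\iota^2}N\Big).$$

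The first term comes from the link's own travel time. The second comes from the rest of the network and keeps the price moving even when the endpoints have equal mean potentials.

### 4.5 The Easiest and Hardest Networks

**Theorem 4.6.** *Let $\tau=\nu^2\iota^2\sqrt D$.*

*(i) Under Assumptions S and U, for all $N$ and $D$,*
$$\frac{\varphi(\tau/N)}{\sqrt{\min\{1+\tau,N\}}}\ \lesssim\ \frac{\sqrt D}{N^2}\,\Delta_D^*\ \lesssim\ \varphi(\tau/N).\tag{3}$$
*In particular, $\Delta_D^*\gtrsim N^2D^{-3/4}$ whenever $D\le N^2$.*

*(ii) Let $f$ satisfy Assumption S, and let $\theta^\circ$ be an interior point of $\Theta$ with $c<2p_{\max}-\alpha^\circ/\beta^\circ$. Fix a sufficiently small margin $\gamma$. For every $N$ and every travel-time law of the form in Assumption U, there are two instances satisfying S and U with $\iota\asymp1$. Up to constants, one attains the left side of (3) and the other attains the right side, for all $D$.*

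Taking $\nu\asymp1$ gives the last two rows of Table 1. The hypotheses of (ii) hold, for example, with the cosine density above, $\Theta=[2.9,3.1]\times[1.9,2.1]$, $\theta^\circ=(3,2)$, $p_{\max}=1$, and $c=0.1$.

## 5 Conclusion and Future Extensions

For regular instances with smooth shocks, we determined how far changing travel times reduce the cost of learning. The gain comes from flow balance, which also limits it. Under Assumption U, the logarithmic regime begins only when $D\gtrsim N^2/(\nu\iota)^4$, which may exceed practical horizons.

Three extensions remain open. The first is to remove the factor $N^2$ in Theorem 4.2. The second is to treat binding price caps and empty repositioning. The third is to find the analogue of (3) for spatially correlated traffic.

# Appendices

**Outline**

- A. Proofs of Lemma 2.1 and Proposition 2.3
- B. Proof of Theorem 4.1
- C. Proof of Theorem 4.2
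- D. Proof of Theorem 4.3
- E. Proofs of Corollary 4.4 and Proposition 4.5
- F. Proof of Theorem 4.6

## A Proofs of Lemma 2.1 and Proposition 2.3

A log-concave density is bounded, and is positive and continuous inside its support. Its hazard rate $f/\bar F$ is nondecreasing.

**Step 1:** We solve the single-link problem.

Put $z=w-\alpha+\beta p$ and $m(z)=\mathbb E\min\{\epsilon,z\}\le0$. Then
$$\partial_wh=p\bar F(z)-\kappa,\qquad \partial_ph=\alpha-\beta p+m(z)-\beta pF(z).\tag{4}$$
We have $\kappa<p_{\max}$, because $\alpha/\beta>p_{\max}$. If $p\le\kappa$, then $h\le0$. If $\kappa<p\le p_{\max}$, the unique best supply solves $\bar F(z)=\kappa/p$ and lies in $(0,\bar w)$.

Let $\tilde h(p)$ be the resulting value. Then $\tilde h'=\alpha+\beta\kappa-2\beta p+m(z)$, so
$$\tilde h(\kappa+)=0,\qquad \tilde h'(\kappa+)=\alpha-\beta\kappa+\underline\epsilon>0,\qquad \tilde h'(p_{\max})<0 .$$
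At any zero of $\tilde h'$, the monotone hazard rate gives
$$\beta pF(z)=\alpha-\beta p+m(z)>m(z)-\underline\epsilon=\int_{\underline\epsilon}^z\bar F\ge\frac{\bar F(z)}{f(z)}F(z).$$
Hence $\beta pf>\bar F$ and $\Omega:=2\beta pf-\bar F^2>0$. Since $\tilde h''=-\Omega/(pf)<0$ at every zero, there is exactly one zero. It gives the global maximizer.

At this point $\partial_w^2h<0$, and the Hessian of $h$ has determinant $\Omega$. The implicit function theorem gives smoothness and
$$\partial_\kappa P=\frac{\beta pf-\bar F}\Omega,\qquad \partial_\kappa W=-\frac{\beta(\beta pf+2F)}\Omega,\qquad \partial_\alpha W=\frac{\beta pf+F\bar F}\Omega .$$
This proves Lemma 2.1.

The set $\{(\theta_e,\kappa):\theta_e\in\Theta,\ \kappa\in K_\gamma(\theta_e)\}$ is compact. On it, $(P,W)$ is Lipschitz, and $P-\kappa$ and the magnitudes of these three derivatives are all $\asymp1$.

**Step 2:** We bound the loss.

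On that compact set, and for $x_e\in[0,p_{\max}]\times[0,\bar w]$,
$$h(P,W)-h(x_e)\asymp\|x_e-(P,W)\|_2^2 .$$
The upper bound holds because the gradient (4) is Lipschitz and vanishes at $(P,W)$. Near $(P,W)$, the lower bound follows from the uniformly negative definite Hessian. Elsewhere it follows from uniqueness and compactness. Raising the supply beyond $\bar w$ only lowers $h$.

Every balanced supply satisfies $\sum_ew_e\chi_e^\top\sigma=0$. Therefore $\Pi(x)=\sum_e\xi_eh(x_e;\theta_e,\kappa_e)$. This proves the optimality of $x^*$ and part (ii).

**Step 3:** We record two bounds for Laplacians.

Let $L$ be the Laplacian of the complete graph with conductances $a_{kl}\in[a_-,a_+]$, where $a_\pm\asymp1$. If $y$ sums to zero, then
$$\|y\|_2\asymp\|Ly\|_2/N,\qquad \|y\|_\infty\le\|Ly\|_\infty/(a_-N).\tag{5}$$
The first bound holds because the nonzero eigenvalues lie in $[a_-N,a_+N]$. For the second, a largest coordinate $y_i$ satisfies $(Ly)_i\ge a_-\sum_k(y_i-y_k)=a_-Ny_i$. The same argument applies to $-y$.

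**Step 4:** We construct and compare potentials.

Suppose that $c\in K_\gamma(\theta_e)$ for all $e$. Extend $W(\cdot;\theta_e)$ from $K_{\gamma/2}(\theta_e)$ to $\mathbb R$ by tangent lines. The extension $W_e$ has $b_e=-W_e'\asymp1$. The function
$$\sigma\mapsto-\sum_e\xi_e\int_c^{c+\chi_e^\top\sigma/\xi_e}W_e(t)\,dt$$
has gradient $-\sum_eW_e\chi_e$ and Hessian $L=\sum_e(b_e/\xi_e)\chi_e\chi_e^\top$. It is strongly convex on zero-sum vectors. So exactly one zero-sum $\sigma$ balances the extended supplies, and it is continuously differentiable in $\xi$. This completes part (i).

For any zero-sum $\sigma^0$, let $\kappa_e^0=c+\chi_e^\top\sigma^0/\xi_e$ and $v^0=\sum_eW_e(\kappa_e^0)\chi_e$. The mean value theorem on each link gives $\tilde L(\sigma-\sigma^0)=v^0$, with $\tilde L$ as in Step 3. Thus
$$\|\sigma-\sigma^0\|_2\asymp\|v^0\|_2/N,\qquad\|\sigma-\sigma^0\|_\infty\lesssim\|v^0\|_\infty/N.\tag{6}$$
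In particular, if all $\kappa_e^0\in K_\gamma(\theta_e)$ and $\|v^0\|_\infty/N$ is below a small constant, the pair is regular with margin $\gamma/2$.

For part (iii), apply this to $\theta'$ with $\gamma/2$ in place of $\gamma$. Take $\sigma^0$ to be the potentials of $\theta$, so that $\|v^0\|_\infty\lesssim N\|\theta'-\theta\|_\infty$. ∎

Taking $\sigma^0=0$ in (6) also gives
$$\|\sigma\|_2^2\asymp N\iota^2 .\tag{7}$$

## B Proof of Theorem 4.1

Let $T_e=\sum_{d\le D}\|x_e^d-x_e^{*d}\|_2^2$. By Proposition 2.3, it suffices to prove $\sum_e\mathbb ET_e\lesssim\sum_eJ_e$. In Steps 1–4, we fix a link $e$ and consider $k\ge1$ with $2^k\le D$.

**Step 1:** We bound the dispersion forced by the offsets.

In epoch $k$, each odd day and the next even day have prices at least $\delta_e$ apart. Hence $H_k\gtrsim2^k/H_{k-2}\ge2^k/H_k$. Since prices are bounded,
$$2^{k/2}\lesssim H_k\lesssim2^k.\tag{8}$$

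**Step 2:** We show that the windows collect the free dispersion.

Write $\Lambda_l=\operatorname{disp}(p;B_l)$. Since $E_l\subset B_l\cap B_{l+1}$, we have $2^l(\bar p_l-\bar p_{l+1})^2\le4(\Lambda_l+\Lambda_{l+1})$. Also,
$$2^{l/2}|\bar p_l-\bar p_k|\le\sum_{n=l}^{k-1}2^{(l-n)/2}\,2^{n/2}|\bar p_n-\bar p_{n+1}| .$$
Young's convolution inequality gives $\sum_{l\le k}2^l(\bar p_l-\bar p_k)^2\lesssim I_k$. Therefore
$$\operatorname{disp}(p;\{1,\dots,2^k\})\le2I_k+2\sum_{l\le k}2^l(\bar p_l-\bar p_k)^2\lesssim I_k .$$
The dispersion of the optimal prices is at most twice the left side plus $2T_e$. Since $\partial_\kappa P\asymp1$,
$$V_e^{2^k}\lesssim H_k+T_e.\tag{9}$$

**Step 3:** We bound the estimation error.

Define
$$M_k=\sum_{l\le k}\sum_{d\in B_l}(p^d-\bar p_l)\epsilon^d,\qquad Z_{e,k}=\frac1{H_k}+\frac{M_k^2}{H_k^2}.$$
Before projection, the slope error is $-M_k/I_k$. Considering $I_k\ge1$ and $I_k<1$ separately gives $|\hat\beta^k-\beta|^2\lesssim Z_{e,k}$. The intercept error adds the mean shock on $B_k$, whose variance is $O(2^{-k})$. By (8),
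$$\mathbb E\|\hat\theta_e^k-\theta_e\|_2^2\lesssim\mathbb EZ_{e,k}.\tag{10}$$

The prices in $B_l$ are determined by the shocks through epoch $l-2$. Given those shocks, Hoeffding's lemma shows that the $l$-th summand of $M_k$ has moment generating function at most $\exp(Ct^2\Lambda_l)$. Windows of the same parity are disjoint. Applying the exponential supermartingale bound to each parity gives
$$\Pr(|M_k|\ge t,\ H_k\le y)\le4\exp\big(-t^2/(C'y)\big).$$
Thus $\|M_k\mathbf 1\{H_k\le y\}\|_{L^8}\lesssim\sqrt y$. Summing over the events $2^ny\le H_k<2^{n+1}y$, $n\ge0$, gives
$$\|Z_{e,k}\mathbf 1\{H_k\ge y\}\|_{L^4}\lesssim1/y\qquad(y>0).\tag{11}$$
In particular, (8) implies $\|Z_{e,k}\|_{L^4}\lesssim2^{-k/2}$.

**Step 4:** We prove that
$$\sum_k2^k\,\mathbb EZ_{e,k}\lesssim J_e+\sqrt{J_e\,\mathbb ET_e}.\tag{12}$$

The terms with $2^k\le J_e^2$ sum to $O(J_e)$. For the others, put $y_k=J_e+V_e^{2^k}$. By (8) and (9), $y_k\le C_1(H_k+T_e)$. By (1), $y_k\ge2^k/J_e$. So either $H_k\ge y_k/(2C_1)$ or $T_e\ge2^k/(2C_1J_e)$.

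Use (11) on the first event, and Hölder's and Markov's inequalities on the second. This gives
$$2^k\,\mathbb EZ_{e,k}\lesssim\frac{2^k}{y_k}+2^{k/2}\min\Big\{1,\frac{J_e\,\mathbb ET_e}{2^k}\Big\}^{3/4}.$$
The first terms sum to at most $2A_e(J_e)=2J_e$. The second terms form two geometric series, with total $O(\sqrt{J_e\mathbb ET_e})$.

**Step 5:** We combine the links.

Fix a day, and let $\hat\Pi$ be the payoff under the estimate $\hat\theta$ in use. The gradient (4) is Lipschitz in $\theta_e$, and $\hat\Pi(\hat x)\ge\hat\Pi(x^*)$. Hence
$$\|\hat x-x^*\|_2^2\lesssim(\Pi-\hat\Pi)(x^*)-(\Pi-\hat\Pi)(\hat x)\lesssim\|\hat\theta-\theta\|_2\,\|\hat x-x^*\|_2 .$$
In epoch $k+2$, the squared offset on link $e$ is $O(Z_{e,k})$. The first two epochs contribute $O(1)$ per link, and $J_e\ge1$. Now (10), (12), and the Cauchy-Schwarz inequality give
$$\sum_e\mathbb ET_e\lesssim\sum_eJ_e+\Big(\sum_eJ_e\Big)^{1/2}\Big(\sum_e\mathbb ET_e\Big)^{1/2}.$$
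The left side is finite, so it is $O(\sum_eJ_e)$. ∎

## C Proof of Theorem 4.2

**Step 1:** We choose a prior.

Let $r=r_0/\sqrt\lambda$. Draw the coordinates of $\theta'-\theta$ independently with density $r^{-1}\cos^2(\pi t/(2r))$ on $[-r,r]$. This density has Fisher information $\pi^2/r^2$. Expectations in Steps 1–3 include the prior. By Proposition 2.3(iii), all pairs $(\theta',\xi^d)$ are regular with margin $\gamma/4$.

Fix a link $e$. Let $x^d=(p^d,w^d)$ be its decision, with supply truncated at $\bar w$. Let $x'^d$ be its optimal decision under $\theta'$, and let $q^d$ be its optimal price under $\theta$. The price in $x'^d$ is within $O(r)$ of $q^d$. Put
$$\ell_d=\mathbb E\|x^d-x'^d\|_2^2,\qquad T=\sum_{d\le D}\ell_d .$$
By Proposition 2.3(ii), it suffices to show $T\gtrsim A_e(\lambda)$. Since $A_e(\lambda)\le\lambda$, we may assume $T\le\lambda$.

**Step 2:** We bound the loss on day $d$.

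Let $G=\partial_ph(x^d;\theta'_e,\kappa)$, which does not depend on $\kappa$. This derivative vanishes at $x'^d$, so $\mathbb EG^2\lesssim\ell_d$.

Consider the derivative $\partial=q^d\partial_{\alpha'_e}+\partial_{\beta'_e}$, with the observations held fixed. It rotates the demand line about the price $q^d$. From (4),
$$-\partial G=p^dF(z)+(p^d-q^d)\big(F(z)+\beta'_ep^df(z)\big).$$
At $x'^d$, we have $pF(z)=P-\kappa\ge c_0$ for a constant $c_0>0$. For small $r_0$, it follows that
$$\mathbb E(-\partial G)\ge c_0/2-C\sqrt{\ell_d}.$$

Condition on the policy's random seed. The joint density of $\theta'$ and the demands before day $d$ is continuously differentiable in $\theta'$. It vanishes on the boundary of the prior's support. Integration by parts gives $\mathbb E(-\partial G)=\mathbb E(GS)$, where
$$S=\partial\ln(\text{prior density})+\sum_{s<d}(p^s-q^d)\frac{f'}f(\epsilon_e^s).$$
Given $\theta'$, the terms of the sum are martingale differences. Thus
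$$\mathbb ES^2\lesssim\lambda+\sum_{s<d}\mathbb E(p^s-q^d)^2\lesssim\lambda+T+\frac d\lambda+\sum_{s<d}(\kappa_e^s-\kappa_e^d)^2 .$$
The last sum equals $dV_e^d-(d-1)V_e^{d-1}$. By (1) and $T\le\lambda$,
$$\mathbb ES^2\lesssim n_d:=\lambda+V_e^{d-1}+d\,(V_e^d-V_e^{d-1}).$$
Since $n_d\ge1$, the Cauchy-Schwarz inequality gives $\ell_d\gtrsim1/n_d$.

**Step 3:** We sum over days.

Let $a_d=1/(\lambda+V_e^d)$ and $A=A_e(\lambda)$. Since $a_0=a_1$, we have $A/2\le\sum_{d=1}^Da_d\le A$. Also,
$$\sum_{d=1}^Da_d^2n_d\le\sum_{d=1}^Da_d+\sum_{d=1}^Dd\,(a_{d-1}-a_d)\le2A .$$
Therefore $\sum_d1/n_d\ge(A/2)^2/(2A)=A/8$. Summing over links proves the lower bound for the prior average, and hence for the supremum. For $\lambda=J$, some link has $A_e(J)=J$.

**Step 4:** We bound the regret of DAPS on $\mathcal B(J)$.

Let primes denote quantities under $\theta'\in\mathcal B(J)$. For small $r_0$, Proposition 2.3(iii) and (1) give
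$$V_e^d\le2V_e'^d+Cr_0^2\,d/J\le2V_e'^d+\tfrac12(J+V_e^d).$$
So $J+V_e^d\le4(J+V_e'^d)$, and $A'_e(J)\le4J$. By (1), $J'_e\le4J$. Theorem 4.1 completes the proof. ∎

## D Proof of Theorem 4.3

The function $\varphi$ is decreasing. Its integral form shows that
$$\varphi(x)\le K\varphi(Kx)\quad(K\ge1),\qquad\varphi(x)\le2\varphi(1+x).\tag{13}$$

**Step 1:** We prove the lower bound.

Apply Appendix C with $\lambda=\sqrt D\ge J$, conditionally on the travel times. The prior does not depend on them, so we may average the bound. Since $\mathbb EV_e^d\le ds_e^2$, Jensen's inequality gives
$$\mathbb EA_e(\sqrt D)\ge\int_0^D\frac{dt}{\sqrt D+ts_e^2}=\sqrt D\,\varphi(s_e^2\sqrt D).$$

**Step 2:** We prove the upper bound.

We have $V_e^d\ge\frac12\sum_{n\le d/2}(\kappa_e^{2n}-\kappa_e^{2n-1})^2$. The right side has mean $\mu=\lfloor d/2\rfloor s_e^2$ and variance at most $p_{\max}^2\mu$. For $\lambda\ge1$, Chebyshev's inequality gives
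$$\mathbb E\frac1{\lambda+V_e^d}\le\min\Big\{\frac1\lambda,\frac{2+4p_{\max}^2}\mu\Big\}\lesssim\frac1{\lambda+(d+1)s_e^2}.$$
If $s_e^2\sqrt D\ge1$, take $\lambda=p_{\max}^2/s_e^2\ge1$. By (1),
$$\mathbb EJ_e\lesssim\lambda+s_e^{-2}\ln(1+s_e^2D/\lambda)\lesssim\sqrt D\,\varphi(s_e^2\sqrt D).$$
Otherwise, the same final bound follows from $J_e\le\sqrt D$.

This argument applies to every $\theta'\in\mathcal B(\sqrt D)$, with its own variances $s_e'^2$. Proposition 2.3(iii) gives $s_e^2\sqrt D\le2s_e'^2\sqrt D+C$. By (13), $\varphi(s_e'^2\sqrt D)\lesssim\varphi(s_e^2\sqrt D)$. Theorem 4.1 completes the proof. ∎

## E Proofs of Corollary 4.4 and Proposition 4.5

**Step 1:** We differentiate the balance equations.

Put $u_e=\chi_e^\top\sigma$ and $\partial_g=\partial/\partial\xi_g$. Differentiating $\sum_eW_e(c+u_e/\xi_e)\chi_e=0$ gives $L\,\partial_g\sigma=b_gu_g\xi_g^{-2}\chi_g$. With $L^+$ the pseudoinverse of $L$,
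$$\partial_gu_e=\frac{b_gu_g}{\xi_g^2}\,\chi_e^\top L^+\chi_g,\qquad\partial_g\kappa_e=\frac{\partial_gu_e}{\xi_e}-\mathbf 1\{g=e\}\frac{u_e}{\xi_e^2}.\tag{14}$$
The identity $R_{ij}=L^+_{ii}+L^+_{jj}-2L^+_{ij}$ now gives (2).

**Step 2:** We estimate $\chi_e^\top L^+\chi_g$.

Let $e=(i,j)$ and $y=L^+\chi_e$. The maximum principle gives $y_j\le y_k\le y_i$ for all $k$. By (5), $R_{ij}=y_i-y_j\lesssim1/N$.

Put $\zeta_k=y_i-y_k\ge0$. From $(Ly)_i=1$, we get $\sum_m\zeta_m\ge1/a_+$. For $k\ne i$, the inequality $(Ly)_k\le0$ gives $(N-1)a_+\zeta_k\ge a_-\sum_{m\ne k}\zeta_m$. Hence $\zeta_k\ge a_-/(a_+^2N)$. By symmetry, $y_k-y_j\gtrsim1/N$ for $k\ne j$.

If $N\ge4$, let $k$ and $l$ maximize and minimize $y$ outside $\{i,j\}$. Then
$$0=(Ly)_k-(Ly)_l\ge a_-(N-2)(y_k-y_l)-4a_+R_{ij},$$
so $y_k-y_l\lesssim N^{-2}$.

Thus $|\chi_e^\top L^+\chi_g|\asymp1/N$ if $g$ shares an endpoint with $e$, and its sign does not depend on $\xi$. For all other $g$, it is $O(N^{-2})$. Moreover, $R_{ij}\le(b_{ij}/\xi_{ij}+b_{ji}/\xi_{ji})^{-1}$, which gives $1-b_eR_{ij}/\xi_e\asymp1$.

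We conclude that $\partial_g\kappa_e=Y_{eg}u_g$, where
$$|Y_{ee}|\asymp1,\qquad|Y_{eg}|\asymp N^{-1}\ \ (g\ne e\text{ shares an endpoint}),\qquad|Y_{eg}|\lesssim N^{-2}\ \ (\text{otherwise}).\tag{15}$$
In the first two cases, the sign of $Y_{eg}$ does not depend on $\xi$.

**Step 3:** We prove Corollary 4.4.

If $\iota=0$, then $\sigma=0$ by (7), so every $s_e=0$. If $\iota>0$, then $\sigma$ is never a constant vector. For each $e=(i,j)$ and each $\xi$, some link $g=(i,k)$ therefore has $u_g\ne0$. By (15), the gradient of $\kappa_e$ never vanishes. Its level sets have Lebesgue measure zero, so $s_e>0$ when $\xi$ has a density. Theorem 4.3 gives both claims. ∎

**Step 4:** We prove the upper bound in Proposition 4.5.

Write $\bar u_e=\mathbb Eu_e$, and define
$$U_i=\frac1N\sum_k\mathbb E(\sigma_i-\sigma_k)^2=\mathbb E\sigma_i^2+\frac{\mathbb E\|\sigma\|_2^2}N,\qquad\bar U_i=\frac1N\sum_k(\bar\sigma_i-\bar\sigma_k)^2=\bar\sigma_i^2+\frac{\|\bar\sigma\|_2^2}N .$$
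Note that $N^{-1}\sum_kU_k\le2U_i$ for every $i$.

The Poincaré inequality on the cube states that $\operatorname{Var}\psi\le(4\nu^2/\pi^2)\sum_g\mathbb E(\partial_g\psi)^2$ for continuously differentiable $\psi(\xi)$. With (14) and Step 2, it gives
$$\operatorname{Var}u_{ij}\lesssim\nu^2(U_i+U_j)/N.\tag{16}$$
Averaging over $j$ yields
$$U_i-\bar U_i=\frac1N\sum_{j\ne i}\operatorname{Var}u_{ij}\lesssim\nu^2U_i/N.\tag{17}$$
For small $\nu_0$, we get $\bar U_i\le U_i\le2\bar U_i$. Summing over $i$ and using (7) shows that $\|\bar\sigma\|_2^2\asymp N\iota^2$. Hence $\bar U_i\asymp\bar\sigma_i^2+\iota^2$.

It remains to prove $s_e^2\asymp\nu^2Q_e$, where $Q_e=\bar u_e^2+(\bar U_i+\bar U_j)/N$. The Poincaré inequality, (15), and (16) give
$$s_e^2\lesssim\nu^2\big(\mathbb Eu_e^2+(U_i+U_j)/N\big)\lesssim\nu^2Q_e .$$

**Step 5:** We prove the lower bound.

The variables $\sqrt3\,\omega_g$ are centered and orthonormal. Bessel's inequality and integration by parts give
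$$s_e^2\ge3\sum_g(\mathbb E\,\kappa_e\omega_g)^2=3\nu^2\sum_g\Big(\mathbb E\,\frac{1-\omega_g^2}2Y_{eg}u_g\Big)^2 .$$
Keep only the links that share an endpoint with $e$. Set $t_e=1$, and $t_g=1/N$ for the other such links.

For these links, $Y_{eg}$ has a fixed sign. Splitting $u_g=\bar u_g+(u_g-\bar u_g)$ shows that the expectation has magnitude at least $t_g(c_1|\bar u_g|-C\sqrt{\operatorname{Var}u_g})$, for a constant $c_1>0$. Therefore
$$\frac{s_e^2}{3\nu^2}\ge\frac{c_1^2}2\sum_gt_g^2\bar u_g^2-C^2\sum_gt_g^2\operatorname{Var}u_g .$$
The first sum is at least $Q_e$. By (16) and (17), the second is $O(\nu^2Q_e)$. A sufficiently small $\nu_0$ completes the proof. ∎

## F Proof of Theorem 4.6

Put $a=\tau/N$ and $n=\min\{1+\tau,N\}$. By Theorem 4.3, it suffices to estimate $\Sigma=\sum_e\varphi(s_e^2\sqrt D)$.

**Step 1:** We prove part (i).

If $\iota=0$, every $s_e=0$ and (3) is immediate. Assume $\iota>0$. Proposition 4.5 gives $s_e^2\sqrt D\gtrsim a$ for every link, so $\Sigma\lesssim N^2\varphi(a)$.

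For the lower bound, first let $N\ge16$. By Markov's inequality, at least $3N/4$ locations have $|\bar\sigma_i|\le C\iota$. Divide $[-C\iota,C\iota]$ into $\lceil\sqrt n\rceil$ equal intervals. On average, each contains at least two of these locations. By the Cauchy-Schwarz inequality, $\gtrsim N^2/\sqrt n$ links have both endpoints in the same interval.

On each such link, Proposition 4.5 gives $s_e^2\sqrt D\lesssim\tau/n\le1+a$. By (13), $\Sigma\gtrsim N^2\varphi(a)/\sqrt n$. If $N<16$, every link has $s_e^2\sqrt D\lesssim a$, and the same bound holds.

Finally, $\tau\lesssim\sqrt D$. So for $D\le N^2$, the left side of (3) is $\gtrsim D^{-1/4}$.

**Step 2:** We construct instances with nearly prescribed potentials.

Choose $\gamma$ so that $c\in K_{4\gamma}(\theta^\circ)$ and $\theta^\circ$ is at distance at least $4\gamma$ from the boundary of $\Theta$. Let $\delta$ be a small constant. Take any zero-sum $\sigma^0$ with $\|\sigma^0\|_\infty\le\delta$ and $\|\sigma^0\|_2\asymp\delta\sqrt N$. Put $\kappa_e^0=c+\chi_e^\top\sigma^0/\xi_e$.

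Set $\beta_e=\beta^\circ$. Since $\partial_\alpha W\asymp1$, we can choose $\alpha_e=\alpha^\circ+O(\delta)$ such that
$$\mathbb EW(\kappa_e^0;\theta_e)=W(c;\theta^\circ).$$
As $\sum_e\chi_e=0$, the vector $v^0$ of Appendix A is
$$v^0=\sum_e\big(W(\kappa_e^0;\theta_e)-W(c;\theta^\circ)\big)\chi_e .$$
Its coefficients are independent, centered, and $O(\delta\nu)$. Hence $\|v^0\|_\infty\lesssim N\delta\nu$ and $\mathbb E\|v^0\|_2^2\lesssim N^2\delta^2\nu^2$.

For small $\delta$, we have $c,\kappa_e^0\in K_{2\gamma}(\theta_e)$. Step 4 of Appendix A then shows that the pair is regular throughout the support. Thus Assumptions S and U hold.

By (6) and Jensen's inequality, $\|\bar\sigma-\sigma^0\|_2\lesssim\delta\nu$. We can therefore write
$$\bar\sigma=\sigma^0+\frac\delta{\sqrt N}\,\eta,\qquad\|\eta\|_2^2\lesssim N\nu^2.\tag{18}$$
For small $\nu_0$, Proposition 4.5 gives $\iota\asymp\delta\asymp1$.

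**Step 3:** We construct a hardest network.

Split the locations into zones of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $\sigma^0$ be constant on each zone, with the two values differing by $\delta$.

By (18), at least $3N/4$ locations have $|\eta_i|\le C$. At least $3N/8$ of them lie in one zone. Every link between these locations has $s_e^2\sqrt D\lesssim a$. For $N\ge8$, this gives $\Sigma\gtrsim N^2\varphi(a)$. For smaller $N$, the two sides of (3) already have the same order.

**Step 4:** We construct an easiest network.

Let $\sigma_i^0=\delta\,(i-\frac{N+1}2)/N$. Proposition 4.5 and (18) give
$$s_{ij}^2\sqrt D\gtrsim a\Big(1+\Big(\frac{i-j}{\sqrt N}+\eta_i-\eta_j\Big)^2\Big).$$
Apply the inequality $1+x^2\le2(1+(x+y)^2)(1+y^2)$ together with (13). We obtain
$$\Sigma\lesssim\sum_{i\ne j}(1+\eta_i^2+\eta_j^2)\,\varphi\Big(a+\frac{\tau(i-j)^2}{N^2}\Big)\lesssim N\sum_{k=1}^N\varphi\Big(a+\frac{\tau k^2}{N^2}\Big).$$
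The last sum is at most $N$, which settles the case $\tau\le1$. By the integral form of $\varphi$, it is also at most
$$\frac N{\sqrt\tau}\int_0^\infty\varphi(a+x^2)\,dx=\frac{\pi N}{2\sqrt\tau}\int_0^1\frac{dt}{\sqrt{t(1+ta)}}=\frac{\pi N}{\sqrt\tau}\cdot\frac{\operatorname{arsinh}\sqrt a}{\sqrt a}.$$
This is $O(N/\sqrt\tau)$ for $1\le\tau\le N$, and $O(\sqrt N\varphi(a))$ for $\tau\ge N$. In every case, $\Sigma\lesssim N^2\varphi(a)/\sqrt n$, which matches Step 1. ∎
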